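\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tn}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Strong Divergence for Adaptive Polynomial Projections: The Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much adaptivity is needed to remove strong divergence from uniform approximation by polynomial projections. Suppose that the projection onto the trigonometric or algebraic polynomials of degree $n$ may be chosen, depending on the function, from a prescribed list of at most $2^{b_n}$ linear projections, where $b_n$ is nondecreasing. We prove that there are lists which provide a convergent subsequence for every continuous function if and only if $\sum b_n/n^2=\infty$. If the series converges, then for any such lists all choices diverge strongly on a meager but prevalent set of functions. In the trigonometric case we further show that the best Lebesgue constant attainable with $1\le b\le n$ bits of choice is $(4/\pi^2)\log(n/b)+O(\log\log(16n/b))$. Finally, we prove the conjecture of Boche and Pohl that every sampling-based linear approximation of the periodic Hilbert transform which is generated by a uniformly convergent sampling series diverges strongly.
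\end{abstract}

\section{Introduction}

No sequence of linear projections onto the polynomials of degree $n=1,2,\dots$ converges uniformly for all continuous functions. This classical fact is due to Faber for interpolation and to Lozinski and Kharshiladze in general \cite[Ch.~6]{cheney}. It is proved with the Banach--Steinhaus theorem, and therefore it concerns only methods that are fixed before the function is known.

Boche and M\"onich \cite{BM} asked for techniques that apply to adaptive methods. For several sampling series they proved strong divergence, that is, divergence along the whole sequence, which no adaptive choice of a subsequence can repair. They also allowed the kernel to depend on the function, and they asked how fast strong divergence can be, how large the set of divergent functions is, and when strong divergence is impossible. Their proofs use the explicit form of the series.

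In this paper we answer these questions for arbitrary polynomial projections, and we treat the amount of adaptivity as a parameter. At degree $n$ a method may use $b_n$ bits of information about the function to select its projection. For nondecreasing $b_n$, strong divergence turns out to be unavoidable exactly when
\[
 \sum_{n=1}^\infty \frac{b_n}{n^2}<\infty .
\]
Thus $n/\log n$ bits can remove it, and $n/(\log n)^{1+\epsilon}$ bits cannot. The main tool is a random function which is mapped far away from any prescribed target by any given projection, except with exponentially small probability. It also gives the optimal Lebesgue constant for a given number of bits. By a separate argument we settle a conjecture from \cite{BP} about the Hilbert transform.

After fixing the notation, we formulate the problems and review earlier work in Section~\ref{sec:problem}.

\section{Notation}

Let $\T=\R/2\pi\Z$. Integrals over $\T$, convolutions, and the norm $\|\cdot\|_2$ refer to normalized Lebesgue measure. By $C(\T)$ we denote the real continuous functions with the maximum norm $\|\cdot\|$, and by $\Tn_n$ the real trigonometric polynomials of degree at most $n$. We write $\check f(u)=f(-u)$, $D_n(u)=\sum_{|k|\le n}e^{iku}$, and $S_nf=D_n*f$. By Bernstein's inequality, the norm of a trigonometric polynomial of degree at most $n$ is at most twice its maximum modulus on $8n$ equidistant points.

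The Euclidean norm of a vector is $|\cdot|$, and $\|\cdot\|_{\HS}$ and $\|\cdot\|_{\mathrm{op}}$ are the Hilbert--Schmidt and spectral norms of a matrix. Recall that $|\tr X|\le\sqrt{\operatorname{rank}X}\,\|X\|_{\HS}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

A Borel set $\mathcal D$ in a separable Banach space is \emph{prevalent} \cite{HSY} if there is a random element $f$ such that, for each fixed $f_0$, we have $f_0+f\in\mathcal D$ almost surely.

We use three known facts from probability.
\begin{enumerate}
\item[(F1)] The orthogonal projection of the uniform distribution on $[-1,1]^N$ onto any subspace has density at most $1$. This follows from Ball's bound $2^{k/2}$ for sections of codimension $k$ of the unit cube \cite{ballcube}.
\item[(F2)] If $\varepsilon$ is a vector of independent uniform signs, $B$ a matrix, $z$ a vector, and $t>0$, then
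\[
 \Prob\bigl(|B\varepsilon-z|\le\|B\|_{\HS}-t\bigr)\le C\exp\bigl(-ct^2/\|B\|_{\mathrm{op}}^2\bigr).
\]
This is Talagrand's concentration inequality for convex Lipschitz functions \cite{tal}, combined with $\Ex|B\varepsilon-z|^2\ge\|B\|_{\HS}^2$.
\item[(F3)] Let $\gamma$ be the standard Gaussian measure on $\R^N$, and let $\mathcal K$ be the intersection of finitely many symmetric slabs $\mathcal K_i=\{x:|\langle x,a_i\rangle|\le1\}$. Then $\gamma(\mathcal K+z)\ge e^{-|z|^2/2}\prod_i\gamma(\mathcal K_i)$ for every $z$. This is \v{S}id\'ak's inequality \cite{sidak} together with the Cameron--Martin bound for symmetric sets.
\end{enumerate}

\section{Problem Formulation and Discussion}\label{sec:problem}

\subsection{Adaptive Choice of the Projection}

A \emph{projection of degree $n$} is a bounded linear map $P\colon C(\T)\to\Tn_n$ which is the identity on $\Tn_n$. Fourier sums, interpolation at arbitrary nodes, and weighted least squares fits are examples. We impose no bound on $\|P\|$.

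\begin{definition}
A \emph{menu with budget} $\{b_n\}$, $b_n\ge0$, is a sequence $\{\M_n\}_{n\ge1}$, where $\M_n$ is a nonempty set of at most $2^{b_n}$ projections of degree $n$. The menu \emph{diverges strongly} for $f$ if
\[
 \lim_{n\to\infty}\ \min_{P\in\M_n}\|Pf\|=\infty .
\]
\end{definition}

The same definitions apply to $C[-1,1]$ and algebraic polynomials. If a menu diverges strongly for $f$, then every rule for selecting degrees and projections fails for $f$, even a rule that knows $f$ completely. The two questions of \cite{BM} take the following form.

\medskip
\noindent\textbf{Question Q1:}\\
Is $\liminf_{n\to\infty}\min_{P\in\M_n}\|f-Pf\|=0$ for every $f\in C(\T)$?

\noindent\textbf{Question Q2:}\\
Are there degrees $n_k\to\infty$, independent of $f$, such that $\min_{P\in\M_{n_k}}\|f-Pf\|\to0$ for every $f\in C(\T)$?
\medskip

For $b_n=0$ only the subsequence is adaptive. In this case Busko \cite{busko} showed that the answer to Q1 is negative for Fourier sums. Strong divergence of sampling series was proved by Boche and Farrell \cite{BF} and, with rates, in \cite{BM}. For general operators $T_n$, Ball's plank theorem gives a vector with $\|T_nx\|\to\infty$ whenever $\sum\|T_n\|^{-1}<\infty$ \cite{ballplank,MV}. This condition fails when the norms grow logarithmically. Counting the alternatives available to a method is also the idea behind Temlyakov's nonlinear widths \cite{tem}. There the subspace is chosen, whereas here the subspace is fixed and the linear operator is chosen.

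\subsection{Approximation of the Hilbert Transform}

Let $H$ be the periodic Hilbert transform, and let $\Bs=\{f\in C(\T):Hf\in C(\T)\}$ with the norm $\|f\|+\|Hf\|$. Boche and Pohl \cite{BP} conjectured that all approximations of $H$ on $\Bs$ which are generated by convergent sampling series diverge strongly. They proved this for the sampled conjugate Fej\'er means. In general they obtained large values on arbitrarily long blocks of consecutive indices.

We treat four questions.
\begin{enumerate}
\item Which budgets allow a positive answer to Q1?
\item For smaller budgets, how fast and how common is strong divergence?
\item How small can the Lebesgue constant be made with $b$ bits, and which budgets allow a positive answer to Q2?
\item Is the conjecture from \cite{BP} true?
\end{enumerate}

\section{Behavior of Adaptive Projection Processes}

Our main result answers the first question.

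\begin{theorem}\label{th:main}
Let $\{b_n\}$ be nonnegative and nondecreasing.
\begin{enumerate}
\item[(i)] If $\sum b_n/n^2<\infty$, then every menu with budget $\{b_n\}$ diverges strongly for some $f\in C(\T)$.
\item[(ii)] If $\sum b_n/n^2=\infty$, then there is a menu with budget $\{b_n\}$ such that for every $f\in C(\T)$ there are $n_k\to\infty$ and $P_k\in\M_{n_k}$ with $\|f-P_kf\|\to0$.
\end{enumerate}
Both statements also hold for $C[-1,1]$ and algebraic polynomials.
\end{theorem}

The proof of (i) answers the second question as well.

\begin{theorem}\label{th:size}
In the situation of Theorem~\ref{th:main}(i), on the circle or on the interval, the set of functions for which the menu diverges strongly is meager and prevalent. If $b_n=O(n^\alpha)$ for some $\alpha<1$, then for every positive sequence $\epsilon_n\to0$ we have
\[
 \lim_{n\to\infty}\frac{1}{\epsilon_n\log n}\min_{P\in\M_n}\|Pf\|=\infty
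\]
for all $f$ in a prevalent set.
\end{theorem}

The factor $\epsilon_n$ cannot be omitted, because $\|S_nf\|=o(\log n)$ for all $f\in C(\T)$. Meagerness is an instance of a known general phenomenon, described in the final remarks of \cite{BM}.

The divergence statements rest on the next lemma. The window $w$ will allow us to treat different degrees on different arcs, and the case $\tau=1$ is needed for the interval.

\begin{lemma}\label{le:small}
There is an absolute constant $C_0$ with the following property. Let $J,\nu\ge1$ be integers and $q=2^J$. Let $w\in\Tn_d$ satisfy $0\le w\le1$ and $w\ne0$. Put
\[
 \rho=\int w,\qquad \kappa=\frac1\rho\int w^2,\qquad \mu=\frac{\rho\nu}{qJ^{20}},
\]
and assume $d\le\mu$. Then there is a random $F\in C(\T)$ with $\|F\|\le1$ such that
\begin{equation}\label{eq:small}
 \Prob\Bigl(\|T(wF)-y\|\le\frac{4\kappa}{\pi^2}\log q-C_0\Bigr)\le Ce^{-c\mu}
\end{equation}
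whenever $y\in C(\T)$, $|n-\nu|\le\nu/q$, $\tau\in\{0,1\}$, and $T\colon C(\T)\to\Tn_n$ is a bounded linear map with $T\varphi=\varphi+\tau\check\varphi$ for all $\varphi\in\Tn_n$.
\end{lemma}

The function $F$ consists of a small noise and many disjoint oscillating bumps. Either $T$ amplifies the noise in many independent directions, or $T$ is of moderate size up to an operator of small rank. In the second case we use a version of the classical averaging argument for projections \cite[Ch.~6]{cheney} which is stable under perturbations of small rank.

\begin{IEEEproof}
By enlarging $C_0$ and $C$ we may assume that $J$ exceeds a large absolute constant and that $\mu\ge1$. Put
\[
 p=16J,\quad L=p\nu,\quad h=J^4pq,\quad r=\lfloor L/h\rfloor,\quad k=\lceil\mu J^8\rceil,\quad m=n-d .
\]
Then
\begin{equation}\label{eq:par}
 \tfrac12\mu J^{16}\le\rho r\le\mu J^{16},\qquad d\le k,\qquad J^8k\le4\rho r .
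\end{equation}
Moreover, $|m+\frac12-\nu|\le3\nu/q$ and $0\le m\le n+d\le2\nu$. We identify $t\in\Omega=\Z/L\Z$ with $2\pi t/L\in\T$. Since $2d<L$, we have $\sum_\Omega w=\rho L$ and $\sum_\Omega w^2=\kappa\rho L$.

\emph{Step 1: Construction of $F$.}
Let $g(t)=\sgn\sin(2\pi|t|/p)$ for $|t|\le pq$, let $g=0$ elsewhere on $\Omega$, and let $g_s=g(\cdot-s)$. For $|u|\le2\pi q/\nu$ we have $D_m(u)=2\sin(\nu u)/u+O(\nu/q)$. Hence
\begin{equation}\label{eq:K0}
 K_0:=\frac1L\sum_{t\in\Omega}g(t)D_m\Bigl(\frac{2\pi t}L\Bigr)
 =\frac2\pi\sum_{t=1}^{pq}\frac{|\sin(2\pi t/p)|}{t}+O(1)
 =\frac4{\pi^2}\log q+O(1),
\end{equation}
because the mean of $|\sin(2\pi t/p)|$ over a period is $2/\pi+O(1/p)$ and $p\ge\log q$.

An \emph{atom} is a set $\{pa+a_0:a\in I\}$, where $0\le a_0<p$ and $I\subset\{0,\dots,\nu-1\}$ is a dyadic interval of integers of length at most $q$. Each point lies in at most $J+1$ atoms. On each residue class modulo $p$, the function $g_s$ is a signed sum of the indicators of at most two disjoint cyclic runs of at most $q$ points. Each run is a disjoint union of at most $4(J+1)$ atoms. Thus
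\begin{equation}\label{eq:atoms}
 g_s=\sum_\alpha u_s(\alpha)1_\alpha,\qquad |u_s|^2\le8p(J+1)\le(16J)^2,
\end{equation}
where only atoms $\alpha$ contained in the support of $g_s$ occur.

The sets $\{lh,\dots,(l+1)h-1\}$, $0\le l<r$, are called cells. The interior of a cell is obtained by deleting $pq$ points at each end, and $\Omega'$ is the union of the interiors. Choose independently a uniform point $s_l$ in each interior, uniform signs $\varepsilon_l$, and numbers $\xi_\alpha$ uniform in $[-1,1]$. Set
\[
 x_1=\frac1{J(J+1)}\sum_\alpha\xi_\alpha1_\alpha,\qquad x_2=\sum_l\varepsilon_lg_{s_l}.
\]
The $g_{s_l}$ have disjoint supports, so $\|x_1+x_2\|_\infty\le1+1/J$.

To extend functions from $\Omega$ to $\T$, let $a=L/2-1$, $a'=a-2\nu$, and
\[
 (\I x)(u)=\frac1{L(2a'+1)}\sum_{t\in\Omega}x(t)\,(D_aD_{a'})\Bigl(u-\frac{2\pi t}L\Bigr).
\]
The Fourier coefficients of $D_aD_{a'}/(2a'+1)$ equal $1$ for $|j|\le2\nu$ and $0$ for $|j|\ge L-2\nu$. Therefore $\I$ recovers every element of $\Tn_{2\nu}$ from its samples. By the Cauchy--Schwarz inequality, $\|\I\|\le((2a+1)/(2a'+1))^{1/2}=1+O(1/J)$. We define
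\[
 F=\theta^{-1}\I(x_1+x_2),\qquad \theta=(1+1/J)\|\I\|=1+O(1/J).
\]
This function does not depend on $n$, $T$, or $y$.

Let $Ax=T(w\,\I x)|_\Omega$. By \eqref{eq:K0} it suffices to prove that, for a large absolute constant $C_1$ and all $y\in\R^\Omega$, the event
\begin{equation}\label{eq:event}
 \|A(x_1+x_2)-y\|_\infty\le K,\qquad K=\kappa K_0-C_1\le J,
\end{equation}
has probability at most $Ce^{-c\mu}$.

\emph{Step 2: A dichotomy.}
Let $a_t=((A1_\alpha)(t))_\alpha$ for $t\in\Omega$, and let $\Theta=6J^2(J+1)$. Suppose first that there are $t_1,\dots,t_k$ such that each $a_{t_i}$ has distance greater than $\Theta$ from the span of its predecessors. For fixed $x_2$, the event \eqref{eq:event} confines each $\langle a_{t_i},\xi\rangle$ to an interval of length at most $\Theta/3$. The projection of $\xi$ onto the span of these vectors then lies in a parallelepiped of volume at most $3^{-k}$. By (F1) we are done.

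Otherwise, greedy selection produces a subspace of dimension less than $k$ which has distance at most $\Theta$ from every $a_t$. Let $a_t'$ be the component of $a_t$ orthogonal to this subspace. Define matrices on $\Omega$ by
\[
 G(t,s)=g_s(t),\qquad E(t,s)=\langle a_t',u_s\rangle,\qquad R=AG-E .
\]
Since $(AG)(t,s)=\langle a_t,u_s\rangle$, the rank of $R$ is less than $k$. If the $g_s$, $s\in S$, have disjoint supports, then the $u_s$ are orthogonal. Bessel's inequality and \eqref{eq:atoms} give, for every $t$,
\begin{equation}\label{eq:bessel}
 \sum_{s\in S}E(t,s)^2\le\Gamma^2,\qquad \Gamma=16J\Theta\le CJ^4 .
\end{equation}
The support of $g_s$ meets at most $4pq$ other supports, so $\Omega$ splits into at most $4pq+1\le h$ such sets $S$. With $W=\operatorname{diag}(w(t))_{t\in\Omega}$ we obtain
\begin{equation}\label{eq:HS}
 \|WE\|_{\HS}^2\le\Gamma^2\rho Lh,\qquad \|WG\|_{\HS}^2\le\rho Lh .
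\end{equation}

\emph{Step 3: The weighted trace of $E$.}
Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections in $\R^\Omega$ onto the frequencies $|j|\le m$, the frequencies $m<|j|\le n+d$, and the remaining ones. Let $Zx=\check x$. The circulant matrix $G$ commutes with $\Pi_1$, and $w\Tn_m\subset\Tn_n$. The assumptions on $T$ therefore give
\[
 M:=WAG\Pi_1=W^2G\Pi_1+\tau WZWG\Pi_1,\qquad \Pi_3WA=0 .
\]
Consider
\[
 X=WE-M=WAG(\Pi_2+\Pi_3)-WR .
\]
For $i=1$ and $i=3$ we have $\Pi_iX\Pi_i=-\Pi_iWR\Pi_i$, and $\Pi_2$ has rank $4d$. Thus $\sum_i\Pi_iX\Pi_i$ has rank at most $6k$. It has the same trace as $X$ and no larger Hilbert--Schmidt norm. By \eqref{eq:HS}, \eqref{eq:par}, and $rh\le L$,
\[
 |\tr X|\le C\Gamma\sqrt{k\rho Lh}\le C\rho L .
\]
All diagonal entries of $G\Pi_1$ equal $K_0$, so $\tr(W^2G\Pi_1)=\kappa\rho LK_0$. The matrix $WZWG\Pi_1$ sends $e^{iju}$ to a multiple of $w\check we^{-iju}$ if $|j|\le m$, and to zero otherwise. Its diagonal entries in the Fourier basis therefore vanish for $|j|>d$. Its trace is at most $\sqrt{2d+1}\,\|WG\|_{\HS}\le C\rho L$ in modulus. Altogether,
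\begin{equation}\label{eq:trace}
 \Bigl|\sum_{s\in\Omega}w(s)\bigl(E(s,s)-\kappa K_0\bigr)\Bigr|\le C\rho L .
\end{equation}

\emph{Step 4: The trace at the random points.}
On an arc, $w$ is bounded by its average plus its variation. Bernstein's inequality $\int|w'|\le d\rho$ therefore shows that the sum of $w$ over points at mutual distance at least $h$ in $\Omega$ is at most $\rho(L/h+2\pi d)\le C\rho L/h$. The set $\Omega\setminus\Omega'$ consists of $2pq$ such families and fewer than $h$ further points. Hence, by \eqref{eq:par},
\[
 \sum_{\Omega\setminus\Omega'}w\le C\rho L/J^4+h\le C\rho L/J^4 .
\]
Since $|E(s,s)-\kappa K_0|\le CJ^4$, estimate \eqref{eq:trace} remains true with $\Omega'$ in place of $\Omega$. Put
\[
 U=\sum_lw(s_l),\qquad Y=\sum_lw(s_l)\bigl(E(s_l,s_l)-\kappa K_0\bigr).
\]
Each interior has $h-2pq$ points, so $\rho r/2\le\Ex U\le4\rho r$ and $|\Ex Y|\le C\rho r$. In both sums the terms are independent and bounded by $CJ^4$, and their variances add up to at most $CJ^8\rho r$. By Bernstein's tail bound for independent sums, outside an event of probability $Ce^{-c\rho r/J^8}\le Ce^{-c\mu}$ we have $U\ge\rho r/4$ and $Y\ge-C\rho r$. In that case
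\begin{equation}\label{eq:sample}
 \Gamma^2k\le CU,\qquad \sum_lw(s_l)E(s_l,s_l)\ge(\kappa K_0-C)U .
\end{equation}

\emph{Step 5: The random signs.}
Fix $\xi$, and fix points $s_l$ satisfying \eqref{eq:sample}. Let $\Delta=\operatorname{diag}(\sqrt{w(s_l)})$ and $B=\Delta\,(E(s_i,s_l))_{i,l}$. By \eqref{eq:bessel}, $\|B\|_{\HS}^2\le\Gamma^2U$. Let $Q$ be the orthogonal projection in $\R^r$ whose kernel is spanned by the range of $\Delta\,(R(s_i,s_l))_{i,l}$ and the $k$ leading left singular vectors of $B$. This kernel has dimension at most $2k$, and $\|QB\|_{\mathrm{op}}^2\le\Gamma^2U/k$. By \eqref{eq:sample},
\[
 \sqrt U\,\|QB\|_{\HS}\ge\tr(\Delta QB)\ge\tr(\Delta B)-\sqrt{2k}\,\|B\|_{\HS}\ge(\kappa K_0-C)U .
\]
For $C_1$ large enough this gives $\|QB\|_{\HS}\ge(K+1)\sqrt U$.

Now restrict \eqref{eq:event} to the points $s_i$ and apply $Q\Delta$. The contribution of $R$ disappears, and we obtain $|QB\varepsilon-z|\le K\sqrt U$ with a vector $z$ that does not depend on $\varepsilon$. By (F2) with $t=\sqrt U$, this has probability at most $Ce^{-ck/\Gamma^2}\le Ce^{-c\mu}$.
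\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(i) and Theorem~\ref{th:size}]
Put $\beta_k=2^{-k}b_{2^{k+1}}+2^{-k/4}$. By monotonicity, $\sum\beta_k<\infty$. Choose integers $J_k\to\infty$ so that $q_k=2^{J_k}$ satisfies
\begin{equation}\label{eq:qk}
 \sum_k\beta_kq_k^4<\infty .
\end{equation}
We consider only $k\ge k_0$ with $k_0$ large. Then $q_k\le2^k$, and there are pairwise disjoint arcs $I_{k,i}$, $k\ge k_0$, $0\le i<q_k$, of measure $\beta_kq_k^3$.

Let $w_{k,i}$ be the Fej\'er mean of degree $d_k=\lfloor2^k\beta_k\rfloor$ of the indicator of the middle half of $I_{k,i}$. Its integral is $\rho_k=\beta_kq_k^3/2$, and $d_k\rho_k\ge c2^{k/2}q_k^3$. The tail estimate for the Fej\'er kernel gives $w_{k,i}\le C/(d_k\rho_k)$ outside $I_{k,i}$ and $w_{k,i}\ge1/2$ on the middle quarter of $I_{k,i}$. Consequently,
\begin{equation}\label{eq:windows}
 \sum_{k,i}w_{k,i}\le C,\qquad \int w_{k,i}^2\ge\rho_k/8 .
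\end{equation}

We apply Lemma~\ref{le:small} with $w_{k,i}$, $J_k$, and $\nu=2^k(1+i/q_k)$. This is allowed, since
\[
 \mu\ge\frac{2^k\beta_kq_k^2}{2J_k^{20}}\ge2^k\beta_kq_k\ge d_k .
\]
Take the resulting functions $F_{k,i}$ to be independent. For any positive sequence $\delta_k\to0$, the series
\[
 f=\sum_{k\ge k_0}\delta_k\sum_{i<q_k}w_{k,i}F_{k,i}
\]
converges uniformly by \eqref{eq:windows}.

Fix $f_0\in C(\T)$. Let $2^k\le n<2^{k+1}$ and $P\in\M_n$. Choose $i$ with $|n-\nu|\le2^k/q_k$, and condition on all the random functions except $F_{k,i}$. Lemma~\ref{le:small} gives
\[
 \Prob\bigl(\|P(f_0+f)\|\le c\,\delta_k\log q_k\bigr)\le C\exp(-c2^k\beta_kq_k).
\]
For each $k$ there are at most $2^{k+b_{2^{k+1}}}\le2^{2^k\beta_k}$ pairs $(n,P)$. Since $q_k\to\infty$ and $2^k\beta_k\ge2^{3k/4}$, the Borel--Cantelli lemma shows that almost surely, for all large $k$,
\begin{equation}\label{eq:rate}
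 \min_{2^k\le n<2^{k+1}}\ \min_{P\in\M_n}\|P(f_0+f)\|\ge c\,\delta_k\log q_k .
\end{equation}

The choice $\delta_k=(\log q_k)^{-1/2}$ gives strong divergence on a prevalent set. The sets in question are Borel, because $f\mapsto\min_{P\in\M_n}\|Pf\|$ is continuous. If $b_n=O(n^\alpha)$, then $\beta_k=O(2^{-\gamma k})$ with $\gamma=\min(1-\alpha,1/4)$, and \eqref{eq:qk} holds for $J_k=\lceil\gamma k/8\rceil$. With $\delta_k=\sup_{n\ge2^k}\sqrt{\epsilon_n}$, estimate \eqref{eq:rate} gives the stated speed.

For each $N$, the set of $f$ with $\|f-Pf\|<1$ for some $n\ge N$ and $P\in\M_n$ is open and contains all polynomials. No function in the intersection of these dense open sets diverges strongly. This proves meagerness.

For the interval, identify $C[-1,1]$ with the even functions by $x=\cos u$. An algebraic projection $P$ gives an operator $T\varphi=P(\varphi+\check\varphi)$ to which Lemma~\ref{le:small} applies with $\tau=1$. The same argument then works for $f_0+f+\check f$.
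\end{IEEEproof}

\section{Convergence Above the Threshold}

We now prove Theorem~\ref{th:main}(ii). The idea is that the number of bits needed at degree $n$ is proportional to $n$ times the energy of $f$ at frequencies slightly above $n$. A fixed function has only finite total energy.

Fix an even smooth function $\psi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. For $n\ge2$ let $\omega=n+\frac12$ and $\lambda_j=2^{-j}\omega$. Sums and products run over those $j\ge1$ for which $\lambda_j\ge\frac12$. Put
\[
 (U_jf)(u)=\sum_k\psi\Bigl(\frac{k-\omega}{\lambda_j}\Bigr)\hat f(k)e^{iku},\qquad (U_j-U_{j+1})f=f_j^-+f_j^+,
\]
where $f_j^-$ contains the frequencies below $\omega$ and $f_j^+$ those above. All these frequencies satisfy $\lambda_j/4\le|k-\omega|\le\lambda_j$. By Poisson summation, the kernels of $U_j$ and of $f\mapsto f_j^\pm$ are bounded in modulus by $C\zeta_j$, where $\zeta_j(u)=\lambda_j(1+\lambda_j|u|)^{-2}$ for $|u|\le\pi$. The multiplier of $S_nf-2\re\sum_jf_j^-$ is a fixed smooth compactly supported function of $k/\omega$. Hence
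\begin{equation}\label{eq:LP}
 \|U_jf\|+\|f_j^\pm\|\le C\|f\|,\qquad \Bigl\|S_nf-2\re\sum_jf_j^-\Bigr\|\le C\|f\| .
\end{equation}

Let $\Phi_j$ be the convolution of $\zeta_j$ with the Fej\'er kernel of degree $\lfloor\lambda_j/8\rfloor$, normalized to have integral $1$. A fixed fraction of the mass of this Fej\'er kernel lies in $|u|\le8/\lambda_j$, so $\Phi_j\ge c\zeta_j$. The multiplier $\psi((k-\omega)/(2\lambda_j))$ reproduces $f_j^+$, and therefore
\begin{equation}\label{eq:maj}
 |f_j^+|\le C\,\Phi_j*|f_j^+| .
\end{equation}
We define the local and the total energy by
\[
 \sigma_f^2=\sum_jj^3\,\Phi_j*|f_j^+|^2,\qquad \mathcal E_n(f)=\int\sigma_f^2=\sum_jj^3\|f_j^+\|_2^2 .
\]
For each $u$, the number $\sigma_f(u)^2$ is a nonnegative quadratic form in the real and imaginary parts of $\hat f(k)$, $n<k\le2n$.

\begin{lemma}\label{le:corr}
If $\|f\|\le1$, there is $v\in\Tn_n$ with $\|S_nf-v\|\le C$ and $|v|\le C\sigma_f^2$ everywhere.
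\end{lemma}

The proof uses products of damping factors, a device familiar from \cite{MPS,BB}.

\begin{IEEEproof}
Let $a_j=c\,\Phi_j*(|f_j^+|-j^{-2})_+$, with $c$ so small that $0\le a_j\le1$. By \eqref{eq:maj} and the inequality $(x-\delta)_+\le x^2/\delta$,
\begin{equation}\label{eq:aj}
 |f_j^+|\le C(a_j+j^{-2}),\qquad a_j\le Cj^2\,\Phi_j*|f_j^+|^2 .
\end{equation}
Put $\pi_j=\prod_{i>j}(1-a_i)$ and $v=2\re\sum_j(1-\pi_j)f_j^-$. The degree of $\pi_j$ is at most $\sum_{i>j}\lambda_i/8\le\lambda_j/8$. Thus the frequencies of $(1-\pi_j)f_j^-$ lie in $(0,\omega)$, and $v\in\Tn_n$. Further,
\[
 |v|\le C\sum_j\sum_{i>j}a_i\le C\sum_iia_i\le C\sigma_f^2 .
\]
By \eqref{eq:LP} it remains to bound
\[
 \sum_j\pi_jf_j^-=\sum_j\pi_j\,(U_j-U_{j+1})f-\sum_j\pi_jf_j^+ .
\]
The first sum on the right is bounded by summation by parts, since $\pi_j\in[0,1]$ is nondecreasing in $j$. The second is bounded by \eqref{eq:aj}, since $\pi_ja_j=\pi_j-\pi_{j-1}$.
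\end{IEEEproof}

The correction $v$ depends nonlinearly on $f$. Next we show, by a random coding argument, that a short list of linear operators can produce it up to a bounded error.

\begin{lemma}\label{le:list}
There are absolute constants $C_2$ and $n_0$ such that for $n\ge n_0$ and $0<\eta\le1$ there is a set $\M$ of at most $2n^3e^{C_2n\eta}$ projections of degree $n$ with
\[
 \min_{P\in\M}\|Pf\|\le C\qquad\text{whenever }\|f\|\le1\text{ and }\mathcal E_n(f)\le\eta .
\]
\end{lemma}

\begin{IEEEproof}
Let $\Omega$ be a grid of $L=8n$ equidistant points. For $t\in\Omega$ let $\gamma_t$ be independent centered Gaussian real-linear functionals of the coefficients $\hat f(k)$, $n<k\le2n$, such that $\Ex\gamma_t(f)^2=\sigma_f(t)^2$ for all $f$. They vanish on $\Tn_n$, so
\[
 Pf=S_nf-\frac1L\sum_{t\in\Omega}\gamma_t(f)D_n(\cdot-t)
\]
is a random projection of degree $n$.

Fix $f$ with $\|f\|\le1$ and $\mathcal E_n(f)\le\eta$, and let $v$ be given by Lemma~\ref{le:corr}. The degree of $\sigma_f^2$ is less than $L$, so $\sum_t\sigma_f(t)^2\le L\eta$. Write $\gamma_t(f)=\sigma_f(t)\xi_t$ with independent standard Gaussian variables $\xi_t$. Write $v(t)=\sigma_f(t)z_t$, with $z_t=0$ where $\sigma_f(t)=0$. Lemma~\ref{le:corr} gives $|z|^2\le CL\eta$. Since $v=L^{-1}\sum_tv(t)D_n(\cdot-t)$, we have
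\begin{equation}\label{eq:Pf}
 Pf=(S_nf-v)-\frac1L\sum_t\sigma_f(t)(\xi_t-z_t)D_n(\cdot-t).
\end{equation}

For $s\in\Omega$ let $\tau_s^2$ be the variance of $L^{-1}\sum_t\sigma_f(t)\xi_tD_n(s-t)$. Then
\[
 \sum_s\tau_s^2=\frac{2n+1}L\sum_t\sigma_f(t)^2\le L\eta .
\]
A centered Gaussian variable of variance $\tau^2$ lies in $[-1,1]$ with probability at least $e^{-C\tau^2}$. By (F3), the last term of \eqref{eq:Pf} is bounded by $1$ on $\Omega$, and hence by $2$ on $\T$, with probability at least $e^{-C_2n\eta}$. Thus
\begin{equation}\label{eq:hit}
 \Prob(\|Pf\|\le C)\ge e^{-C_2n\eta}.
\end{equation}

Take $N=\lceil n^3e^{C_2n\eta}\rceil$ independent copies of $P$. The function $Pf$ depends only on $S_{2n}f$. Since $\sigma_f(t)\le n^C\|S_{2n}f\|_2$, the norm of $P$ from $(\Tn_{2n},\|\cdot\|_2)$ to $C(\T)$ has expectation at most $n^C$. By Markov's inequality, with probability at least $1/2$ all copies have norm at most $2Nn^C$.

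The set of admissible $f$ contains a $(2Nn^C)^{-1}$-net for the seminorm $\|S_{2n}f\|_2$ with at most $(1+4Nn^C)^{4n+1}\le e^{Cn^2}$ elements. By \eqref{eq:hit}, the probability that all copies fail for some element of the net is at most $e^{Cn^2-n^3}$. This is less than $1/2$ for large $n$. Hence some realization has the stated norm bound and succeeds on the whole net. It then succeeds for all admissible $f$, with $C$ increased by $1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}(ii)]
For fixed $k$ and $j$, the frequency $k$ can occur in $f_j^+$ only if $0<k-n-\frac12\le2^{-j}k$ and $n\ge k/2$. There are at most $2^{1-j}k$ such $n$. Therefore
\begin{equation}\label{eq:energy}
 \sum_{n\ge2}\frac{\mathcal E_n(f)}n\le4\sum_{j\ge1}j^32^{-j}\sum_k|\hat f(k)|^2<\infty
\end{equation}
for every $f\in C(\T)$.

Now put $\beta_k=\min(1,2^{-k}b_{2^k})$. By monotonicity, $\sum\beta_k=\infty$. Call $k$ \emph{good} if $k\ge k_0$ and $\beta_k\ge2^{-k/2}$. The sum of the $\beta_k$ over the good $k$ still diverges. For good $k$ and $2^k\le n<2^{k+1}$, call $n$ good as well, and let $\M_n$ be given by Lemma~\ref{le:list} with $\eta_n=c\beta_k$. If $c$ is small and $k_0$ is large, this set has at most $2^{2^k\beta_k}\le2^{b_n}$ elements. For all other $n$ let $\M_n=\{S_n\}$.

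Let $f\in C(\T)$ and $\delta>0$, and choose a trigonometric polynomial $\varphi$ with $\|f-\varphi\|\le\delta$. The sum of $\eta_n/n$ over the good $n$ diverges. By \eqref{eq:energy}, there are infinitely many good $n\ge\deg\varphi$ with
\[
 \mathcal E_n\bigl((f-\varphi)/\delta\bigr)=\mathcal E_n(f)/\delta^2\le\eta_n .
\]
For each of them some $P\in\M_n$ satisfies $\|P(f-\varphi)\|\le C\delta$, and so $\|f-Pf\|\le(C+1)\delta$. Letting $\delta\to0$ proves the assertion on the circle. For the interval, restrict each $P$ to even functions and replace $Pf$ by its even part. This does not increase the error.
\end{IEEEproof}

\section{Behavior of the Adaptive Lebesgue Constant}

We turn to the third question. Define
\[
 \Lambda(n,b)=\inf_{\M}\ \sup_{\|f\|\le1}\ \min_{P\in\M}\|Pf\|,
\]
where $\M$ runs over the nonempty sets of at most $2^b$ projections of $C(\T)$ onto $\Tn_n$. Lozinski's theorem states that $\Lambda(n,0)=\|S_n\|=\frac4{\pi^2}\log n+O(1)$.

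\begin{theorem}\label{th:leb}
Uniformly for $1\le b\le n$,
\[
 \Lambda(n,b)=\frac4{\pi^2}\log\frac nb+O\Bigl(\log\log\frac{16n}b\Bigr).
\]
\end{theorem}

\begin{IEEEproof}
For the lower bound, let $J\ge1$ be the largest integer with $2^JJ^{20}\le n/(C_3b)$, where $C_3$ is a large absolute constant. If there is no such integer, then $n/b$ is bounded and there is nothing to prove. Apply Lemma~\ref{le:small} with $w=1$, $\nu=n$, $\tau=0$, and $y=0$. Since $2^bCe^{-cC_3b}<1$, some realization of $F$ satisfies $\|PF\|>\frac4{\pi^2}\log2^J-C_0$ for all $P\in\M$. By maximality, $\log2^J\ge\log(n/b)-20\log\log(16n/b)-C$.

For the upper bound, the list $\{S_n\}$ suffices if $b\le C_4\log(2n)$. Suppose that $b>C_4\log(2n)$, and let $m=\lfloor cb\rfloor$, with $c$ small and $C_4$ large. The de la Vall\'ee Poussin means $V_{n,m}=(m+1)^{-1}\sum_{k=n-m}^nS_k$ satisfy \cite{nik}
\begin{equation}\label{eq:VP}
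 \|V_{n,m}\|=\frac4{\pi^2}\log\frac{n+1}{m+1}+O(1),\qquad 0\le m\le n .
\end{equation}
For $\|f\|\le1$ we have $(S_n-V_{n,m})f=2\re(e^{inu}\varphi_f)$, where $\varphi_f$ has frequencies in $(-m,0]$ and $\|\varphi_f\|_2\le1$. Sample the real and imaginary parts of $\varphi_f$ at $8m$ equidistant points and round toward zero. This gives a vector in $\Z^{16m}$ of squared length at most $8m$. The number of such vectors is at most $e^{8m}(\sum_{j\in\Z}e^{-j^2})^{16m}\le e^{Cm}$. Choosing one function $(S_n-V_{n,m})f$ for each vector that occurs, we obtain a set $\mathcal N\subset\Tn_n$ of at most $e^{Cm}$ functions. They have norm at most $2n$, and each $(S_n-V_{n,m})f$ with $\|f\|\le1$ is within distance $C$ of one of them.

The operator $R=V_{2n,n}-S_n$ vanishes on $\Tn_n$. Let $\M$ consist of $S_n$ and the projections
\[
 f\mapsto S_nf-z^{-1}(Rf)(t)\,\zeta,
\]
where $t$ is one of $16n$ equidistant points, $z\in n^{-1}\Z$ with $1\le|z|\le Cn$, and $\zeta\in\mathcal N$. This list has at most $Cn^3e^{Cm}\le2^b$ elements.

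Let $\|f\|\le1$. If $|Rf|\le1$ on the grid, then $\|S_nf\|\le\|V_{2n,n}\|+2\le C$. Otherwise choose $t$ with $|(Rf)(t)|>1$, choose $z$ within $1/n$ of $(Rf)(t)$, and choose $\zeta$ within $C$ of $(S_n-V_{n,m})f$. The corresponding projection satisfies $\|Pf-V_{n,m}f\|\le C$, and \eqref{eq:VP} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{co:Q2}
There is a menu on $C(\T)$ with budget $\{b_n\}$ for which Question Q2 has a positive answer if and only if $\limsup_{n\to\infty}b_n/n>0$.
\end{corollary}

\begin{IEEEproof}
Along a subsequence on which $b_n/n$ is bounded away from zero, Theorem~\ref{th:leb} gives lists with $\min_P\|Pf\|\le K\|f\|$ for a fixed $K$. Apply this to the difference between $f$ and its best approximation. It follows that $\min_P\|f-Pf\|\le(K+1)\operatorname{dist}(f,\Tn_n)\to0$.

Conversely, let $b_n=o(n)$, and put $J_i=4^i$. Any sequence of degrees tending to infinity has a subsequence with $n_i\ge i(b_{n_i}+1)2^{J_i}J_i^{20}$. Take independent $F_i$ from Lemma~\ref{le:small} with $w=1$, $\nu=n_i$, and $J=J_i$, and let $f=\sum_i2^{-i}F_i$. Conditioning and the Borel--Cantelli lemma give, almost surely, $\min_{P\in\M_{n_i}}\|Pf\|\ge2^{-i}(c4^i-C_0)$ for all large $i$.
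\end{IEEEproof}

\section{Behavior of Hilbert Transform Approximations}

The next theorem proves the conjecture from \cite{BP}. Convergence on a dense subset, which is also assumed there, is not needed.

\begin{theorem}\label{th:hilbert}
Let $H_N\colon\Bs\to\Bs$, $N\ge1$, be linear operators with the following properties.
\begin{enumerate}
\item[(a)] $H_Nf$ depends only on the values of $f$ on a finite set $X_N\subset\T$.
\item[(b)] $H_N=HA_N$ for operators $A_N\colon\Bs\to\Bs$ with $\|A_Nf-f\|\to0$ for every $f\in\Bs$.
\end{enumerate}
Then there is $f\in\Bs$ with $\lim_{N\to\infty}\|H_Nf\|=\infty$.
\end{theorem}

At each stage, the samples of the function we construct will imitate a small multiple of a function outside $\Bs$. This multiple is removed in steps that are too small to cancel its effect.

\begin{IEEEproof}
By the Rudin--Carleson theorem \cite{rudin}, data on a finite subset of $\T$ extend to a function in the disk algebra with the same maximum modulus. Taking real parts, we find for every $h\in C(\T)$ and every finite set $X$ a function $r\in\Bs$ with
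\begin{equation}\label{eq:RC}
 r=h\text{ on }X,\qquad \|r\|\le\|h\|,\qquad \|Hr\|\le2\|h\| .
\end{equation}

Write $f^\circ=f-\int f$ and $G_N=-HH_N$. Then $G_Nf=(A_Nf)^\circ$ and $H_N=HG_N$. By (a) and \eqref{eq:RC}, $G_N$ extends to a bounded linear map $C(\T)\to\Bs$ that depends only on the values on $X_N$. By (b) and the Banach--Steinhaus theorem, the $G_N$ are uniformly bounded from $\Bs$ to $C(\T)$. By \eqref{eq:RC}, there is then a number $K$ with $\|G_Nf\|\le K\|f\|$ for all $N$ and all $f\in C(\T)$. By density, $\|G_Nf-f^\circ\|\to0$ for every $f\in C(\T)$.

Fix $h\in C(\T)$ with $\|h\|\le1$, $\int h=0$, and $Hh\notin L^\infty$. A multiple of $\sum_{k\ge2}\sin(ku)/(k\log k)$ will do. Put
\[
 \chi(\delta)=\inf\{\|Hg\|:g\in\Bs,\ \|g-h\|\le\delta\}.
\]
Then $\chi(\delta)\to\infty$ as $\delta\to0$, because otherwise $Hh$ would be an $L^2$-limit of uniformly bounded functions.

Define $1=t_0>t_1>\cdots$ by passing from $2^{1-m}$ to $2^{-m}$, for $m=1,2,\dots$, in equal steps of a length $\Delta$ so small that $\chi((K+1)2^m\Delta)\ge4^m$. With $\Delta_j=t_j-t_{j+1}$ we then have $t_j\to0$ and
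\begin{equation}\label{eq:slow}
 t_j\,\chi\bigl((K+1)\Delta_{j-1}/t_j\bigr)\to\infty .
\end{equation}

We choose $N_0<N_1<\cdots$ and $r_0,r_1,\ldots\in\Bs$ recursively. Let $j\ge1$, suppose that $r_0,\dots,r_{j-2}$ are known, and put
\[
 F_j=t_jh+\sum_{i\le j-2}\Delta_ir_i .
\]
Choose $N_{j-1}$ so that $\|G_NF_j-F_j^\circ\|\le\Delta_{j-1}$ for all $N>N_{j-1}$. Then choose $r_{j-1}$ by \eqref{eq:RC} with $X=\bigcup_{N\le N_{j-1}}X_N$. The series $f=\sum_i\Delta_ir_i$ converges in $\Bs$.

Let $N_{j-1}<N\le N_j$. On $X_N$ we have $r_i=h$ for all $i\ge j$, and hence $f=F_j+\Delta_{j-1}r_{j-1}$ there. With $u_j=\sum_{i\le j-2}\Delta_ir_i^\circ$ it follows that
\[
 \|G_Nf-u_j-t_jh\|\le(K+1)\Delta_{j-1}.
\]
The function $(G_Nf-u_j)/t_j$ belongs to $\Bs$, and $\|Hu_j\|\le2$. Therefore
\[
 \|H_Nf\|\ge t_j\,\chi\bigl((K+1)\Delta_{j-1}/t_j\bigr)-2,
\]
which tends to infinity by \eqref{eq:slow}.
\end{IEEEproof}

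\section{Discussion}

\subsection{Three Ranges of Adaptivity}

For nondecreasing budgets on the circle, Theorem~\ref{th:main} and Corollary~\ref{co:Q2} separate the two questions of \cite{BM} exactly. If $\sum b_n/n^2<\infty$, both have a negative answer for every menu. If the series diverges but $b_n=o(n)$, then Q1 has a positive answer for a suitable menu and Q2 for none. In this range the degrees, too, must be adapted to the function. If $\limsup b_n/n>0$, both can have a positive answer. Our negative results give unboundedness and our positive results give convergence. The classification is therefore the same if, as in \cite{BM}, one asks only for bounded subsequences.

There is no such threshold for the methods in Theorem~\ref{th:hilbert}. Finite lists of any sizes can be arranged in one sequence, and the theorem applies as long as (a) and (b) hold for that sequence.

\subsection{Final Remarks and Open Problems}

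In the setting of Theorem~\ref{th:size}, strong divergence is exceptional in the sense of category and typical in the sense of measure. This explains why a category argument in $C(\T)$ does not find it, while the probability estimate \eqref{eq:small} does.

The menus in Theorem~\ref{th:main}(ii) are obtained by a random construction, and they use Fourier coefficients. We do not know whether menus of interpolation operators reach the same threshold, or whether a good element of the menu can be found efficiently. We also leave open whether the error term in Theorem~\ref{th:leb} can be replaced by $O(1)$.

\end{document}
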